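\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bdiag}{Bdiag}
\DeclareMathOperator{\ran}{range}

\title{Sharp Convergence Rates for the Information Matrix\\ in Gaussian Belief Propagation, With or Without Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian belief propagation (BP) is a standard method for distributed estimation from linear measurements. Its message information matrices are known to converge geometrically when the priors are positive definite and the measurement matrices have full column rank. We find the optimal rate and remove both hypotheses. With positive definite priors, the update contracts the part metric by the optimal factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa-1$ is at most the largest signal-to-noise ratio of one observation. After $\ell$ iterations the average error of the belief covariances, relative to the priors, is at most $2(\log\kappa)/\ell$ on every network. With arbitrary semidefinite priors and arbitrary measurement matrices, all positive definite initial values lead to the same limit. Convergence is geometric whenever the limiting beliefs are proper. In all cases the belief covariances of the measured signals converge at the sharp rate $O(1/\ell)$.
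\end{abstract}

\section{Introduction}
In a network whose nodes observe noisy linear combinations of local unknowns, Gaussian belief propagation (BP) \cite{WF} lets each node estimate its own unknown by exchanging messages with its neighbors. A message consists of a mean vector and an information matrix. The information matrices obey a closed nonlinear recursion. They supply the coefficients of the recursion for the means, so their convergence is the first question in an analysis of the algorithm.

For scalar variables with pairwise factors, this question was studied in \cite{WF,MJW,MVR,SW}. Malioutov \cite{Mal} considered the variances in normalizable factor graph models, and Watanabe \cite{Wat} recently studied the fixed points of pairwise models, including block models. For vector variables and factors of any order, Du, Ma, Wu, Kar and Moura \cite{Du,DuJ} proved convergence to a unique limit from every positive semidefinite (p.s.d.) initial value. They assume positive definite (p.d.) priors and measurement matrices of full column rank. Their geometric rate is not explicit, and it holds outside a neighborhood of the limit. Under the same assumptions, Cheng et al.\ \cite[Theorem 6.3]{Cheng} state a global geometric bound whose constants depend on the initial value. Marelli, Sui, Fu and Sun \cite[Theorem 1]{Mar} allow singular priors and give a rate expressed through the limit. They require pairwise factors, one particular initial value and a local dominance condition.

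In this paper we strengthen these results in three ways.
\begin{itemize}
\item We remove all assumptions on the priors and the measurement matrices. Every p.d.\ initial value leads to the largest fixed point. Convergence is geometric if the beliefs at that point are proper, and a finite rank test decides whether all p.s.d.\ initial values lead to proper beliefs (Theorems \ref{fixed} and \ref{conv}). Without properness, the covariances of the measured signals still converge at the sharp rate $O(1/\ell)$ (Theorem \ref{flat}).
\item We find the optimal contraction factor in terms of one local constant $\kappa$. The resulting bound holds from the first iteration and does not depend on the initial value or the size of the network. It gives relative error $\epsilon$ after $O(\sqrt\kappa\log(1/\epsilon))$ iterations (Theorem \ref{rate}).
\item We show that $2(\log\kappa)/\epsilon$ iterations suffice for average error $\epsilon$ relative to the priors. The logarithm is necessary (Theorem \ref{average}).
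\end{itemize}

Several of our tools have precedents. The contraction factor has the form found by Birkhoff \cite{Bir} for positive linear maps and by Lawson and Lim \cite{LL} for Riccati maps. The hyperbolic tangent form of Birkhoff's inequality appears in Cohen and Fausti \cite{CF}. For scalar variables and scalar observations with p.d.\ priors, the recursion is a weighted monomer--dimer recursion, and a square-root rate for the monomer--dimer recursion is due to Bayati et al.\ \cite{BGKNT}. Lemma \ref{balance} is a matrix version of the double counting used to prove uniqueness of BP fixed points in matching problems; see \cite{LLM}. Theorem \ref{flat} is analogous to Wang's $O(1/k)$ rate for the Sinkhorn algorithm \cite{Wang}, which we do not use.

\section{Computation Model}
Consider a finite factor graph with variables $x_i\in\mathbb R^{N_i}$ and factors $f_n$, and put $N=\sum_iN_i$. Let $\B(f_n)$ and $\B(i)$ denote the sets of neighbors. The factor $f_n$ represents the observation
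\[
y_n=\sum_{i\in\B(f_n)}A_{n,i}x_i+z_n,
\]
where the noises $z_n\sim\mathcal N(0,R_n)$ are independent and $R_n\succ0$. Replacing $A_{n,i}$ by $R_n^{-1/2}A_{n,i}$, we assume $R_n=I$. We write $A_n$ for the block row formed by the $A_{n,i}$. The variable $x_i$ has prior information matrix $\Lambda_i\succeq0$, where $\Lambda_i=0$ means a flat prior. The matrices $A_{n,i}$ are arbitrary. The model of \cite{Du} is the case in which $\B(f_n)$ consists of node $n$ and its network neighbors, all $\Lambda_i\succ0$, and all $A_{n,i}$ have full column rank.

For an edge $e=(n,i)$, let $C_e$ be the information matrix of the message from $f_n$ to $x_i$. Let $\K$ be the cone of p.s.d.\ block diagonal matrices $C=\Bdiag(C_e)$, and let $\nu$ be the order of these matrices. The message from $x_i$ to $f_n$ has information matrix
\[
X_{n,i}=\Lambda_i+\sum_{f_k\in\B(i)\setminus f_n}C_{k,i}.
\]
Gaussian BP is the iteration $C^{(\ell)}=\F(C^{(\ell-1)})$, where the blocks of $\F:\K\to\K$ are the Schur complements defined by
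\begin{equation}\label{F}
x_i^T\F_{n,i}(C)x_i=\min_{(x_j)_{j\ne i}}\Big\{\Big\|\sum_jA_{n,j}x_j\Big\|^2+\sum_{j\ne i}x_j^TX_{n,j}x_j\Big\}.
\end{equation}
Here $j$ ranges over $\B(f_n)$. If the priors are p.d., the matrix inversion lemma turns \eqref{F} into the update of \cite{Du},
\begin{equation}\label{Fpd}
\F_{n,i}(C)=A_{n,i}^T\Big[I+\sum_{j\ne i}A_{n,j}X_{n,j}^{-1}A_{n,j}^T\Big]^{-1}A_{n,i}.
\end{equation}

The belief at $x_i$ has information matrix $\Pi_i=\Lambda_i+\sum_{f_n\in\B(i)}C_{n,i}$, which equals $X_e+C_e$ for every edge $e$ at $i$. We call $C$ \emph{proper} if all $\Pi_i\succ0$, and then write $P_i=\Pi_i^{-1}$ for the belief covariance. The belief at $f_n$ has information matrix
\[
H_n=A_n^TA_n+\Bdiag(X_{n,j})_{j\in\B(f_n)}.
\]
Under this belief, the measured signal $\sum_jA_{n,j}x_j$ has covariance $S_n=A_nH_n^\dagger A_n^T$, where $\dagger$ denotes the pseudoinverse. This matrix is defined for every $C\in\K$, satisfies $0\preceq S_n\preceq I$, and is characterized by
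\begin{equation}\label{S}
u^T(I-S_n)u=\min_h\Big\{\|u+A_nh\|^2+\sum_jh_j^TX_{n,j}h_j\Big\}.
\end{equation}
The matrices $X_e,\Pi_i,P_i,H_n,S_n$ are functions of $C$, and we show the argument when needed.

\section{Convergence of Information Matrices}
We first identify the limit and then study how fast it is approached. The following elementary properties adapt those of \cite{Du} to the present model. Put $L=\F(0)$ and $U=\Bdiag(A_e^TA_e)$.

\begin{property}\label{prop}
The following statements hold on $\K$.

\noindent P 1.1: The maps $\F$ and $I-S_n$ are concave in $C$ and nondecreasing in $C$ and in the priors. They are continuous along sequences on which $C$ and the priors are nonincreasing.

\noindent P 1.2: $\F(tC)\preceq t\F(C)$ for $t\ge1$, and $\F(tC)\succeq t\F(C)$ for $0\le t\le1$. The same holds for $I-S_n$.

\noindent P 1.3: $L\preceq\F(C)\preceq U$. If the priors are p.d., then $U\preceq\kappa L$ with
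\[
\kappa=1+\max_{(n,i)}\Big\|\sum_{j\in\B(f_n)\setminus i}A_{n,j}\Lambda_j^{-1}A_{n,j}^T\Big\|_2 .
\]
\end{property}
\begin{proof}
In \eqref{F} and \eqref{S} we minimize functions that are nonnegative, affine and nondecreasing in $(C,\Lambda)$. This gives concavity and monotonicity. Continuity follows by exchanging two infima. Concavity and nonnegativity at $C=0$ give P 1.2. Taking $x_j=0$ for $j\ne i$ gives $\F(C)\preceq U$. The last claim follows from \eqref{Fpd} at $C=0$.
\end{proof}

We need two further facts. The first describes $\F$ along a ray.

\begin{lemma}\label{ray}
Fix $C\in\K$ and an edge $e$. There are finitely many numbers $\tau_k>0$ such that, for every $x$, the function $\varphi(t)=x^T\F_e(tC)x$, $t\ge0$, has the form
\begin{equation}\label{phi}
\varphi(t)=\varphi(0)+\sum_kw_k\frac{t}{t+\tau_k},\qquad w_k\ge0,\qquad \varphi(0)+\sum_kw_k\le x^TU_ex .
\end{equation}
Consequently there is $\tau=\tau(C)>0$ such that
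\begin{equation}\label{rayineq}
\F(tC)\succeq\frac{t(1+\tau)}{t+\tau}\,\F(C),\qquad0\le t\le1 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{F},
\[
\varphi(t)=x^TU_ex+\min_z\{2b^Tz+z^T(M_0+tM_1)z\},
\]
where $M_0,M_1\succeq0$ do not depend on $x$ or $t$, and $b$ does not depend on $t$. Two p.s.d.\ matrices can be diagonalized by one congruence, so we may take $M_0$ and $M_1$ diagonal, with entries $m_k$ and $m_k'$. Since $\varphi(0)$ is finite, $b_k=0$ whenever $m_k=0$. Hence
\[
\varphi(t)=x^TU_ex-\sum_{k:\,m_k>0}\frac{b_k^2}{m_k+tm_k'} .
\]
This is \eqref{phi}, with $\tau_k=m_k/m_k'$ and $w_k=b_k^2/m_k$ for the indices with $m_km_k'>0$. For $0\le t\le1$, the ratio $t(1+\tau)/(t+\tau)$ is at most $1$ and is nonincreasing in $\tau$. So \eqref{rayineq} holds term by term if $\tau$ exceeds every $\tau_k$ on every edge.
\end{proof}

The second fact links the variable nodes to the factor nodes. Define
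\[
D(C)=N-\sum_i\tr(\Lambda_iP_i),\qquad E(C)=\sum_n\tr S_n .
\]
The function $D$ is defined for proper $C$. It is nondecreasing, and $0\le D\le N$. The function $E$ is defined on all of $\K$ and is nonincreasing. Write $\omega(X,J)=\tr[J(X+J)^{-1}]$.

\begin{lemma}\label{balance}
If $C$ is proper and all $H_n\succ0$, then
\begin{equation}\label{DE}
D(C)=\sum_e\omega(X_e,C_e),\qquad E(C)=\sum_e\omega(X_e,\F_e(C)).
\end{equation}
\end{lemma}
\begin{proof}
The first identity follows from $N_i-\tr(\Lambda_iP_i)=\sum_n\tr(C_{n,i}P_i)$. For the second, the Schur complement formula gives
\begin{equation}\label{schur}
[H_n^{-1}]_{ii}=(X_{n,i}+\F_{n,i}(C))^{-1}.
\end{equation}
Therefore
\[
\tr S_n=\tr(H_n^{-1}A_n^TA_n)=\sum_{i\in\B(f_n)}\big(N_i-\tr([H_n^{-1}]_{ii}X_{n,i})\big)=\sum_{i\in\B(f_n)}\omega(X_{n,i},\F_{n,i}(C)).\qedhere
\]
\end{proof}

With singular priors there may be several fixed points. The next theorem shows that at most one is proper, and that a proper fixed point is linearly stable even if its messages are singular.

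\begin{theorem}\label{fixed}
The map $\F$ has a largest fixed point $C^*=\lim_\ell\F^\ell(U)$. If $C$ is a proper fixed point, then $C=C^*$, the map $\F$ is smooth near $C$, and its derivative $\Q$ at $C$ has spectral radius less than $1$.
\end{theorem}
\begin{proof}
By P 1.1 and P 1.3, $\F^\ell(U)$ decreases to a fixed point. Every fixed point lies below $U$, and hence below this limit.

Let $C$ be a proper fixed point. By \eqref{F}, $h^TH_nh\ge h_i^T\Pi_ih_i$ for each $i\in\B(f_n)$, so $H_n\succ0$. By \eqref{schur}, $\F$ extends smoothly to a neighborhood of $C$ among the symmetric block diagonal matrices. Let $G_{n,ij}$ be the blocks of $H_n^{-1}$, and let $G_{n,\cdot j}$ be its $j$th block column. Differentiating \eqref{schur} in a direction $Z$ gives
\begin{equation}\label{Q}
(\Q Z)_{n,i}=\sum_{j\ne i}\Pi_iG_{n,ij}Y_{n,j}G_{n,ij}^T\Pi_i,\qquad Y_{n,j}=\sum_{f_k\in\B(j)\setminus f_n}Z_{k,j}.
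\end{equation}
Thus $\Q\K\subseteq\K$. Letting $t\uparrow1$ in \eqref{rayineq} gives
\begin{equation}\label{QC}
\Q C\preceq\theta C,\qquad\theta=\tau/(1+\tau)<1 .
\end{equation}

In finite dimensions, a linear map that preserves a closed pointed convex cone with nonempty interior has an eigenvector in the cone for its spectral radius \cite[Chapter 1]{BP}. So $\Q Z=\rho Z$ for some nonzero $Z\in\K$, where $\rho$ is the spectral radius. Suppose that $\rho\ge1$.

Let a dot denote the derivative at $C$ in the direction $Z$. When we differentiate the difference of the two identities \eqref{DE}, the terms containing $\dot X_e$ cancel, because $\F(C)=C$. This leaves
\[
\dot D-\dot E=(1-\rho)\sum_{e=(n,i)}\tr(X_eP_iZ_eP_i)\le0 .
\]
On the other hand, $\dot D\ge0$, and $S_n=A_nH_n^{-1}A_n^T$ gives
\[
-\dot E=\sum_{(n,j)}\big\|A_nG_{n,\cdot j}Y_{n,j}^{1/2}\big\|_F^2 .
\]
Hence every column $h$ of $G_{n,\cdot j}Y_{n,j}^{1/2}$ satisfies $A_nh=0$. The vector $H_nh$ vanishes outside block $j$. For $i\ne j$ it follows that $X_{n,i}h_i=0$, and so $\Pi_ih_i=C_{n,i}h_i$.

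By \eqref{Q}, $(\Q Z)_{n,i}$ is a sum of matrices $(\Pi_ih_i)(\Pi_ih_i)^T$ with $h$ of this kind. Thus the range of $Z=\rho^{-1}\Q Z$ lies in the range of $C$, and $Z\preceq tC$ for some $t>0$. Now \eqref{QC} gives $\rho^kZ\preceq t\theta^kC\to0$, a contradiction. So $\rho<1$.

Finally, concavity gives $\F(C')-C\preceq\Q(C'-C)$ for all $C'\in\K$. Since $\Q$ preserves order,
\begin{equation}\label{tangent}
\F^\ell(C')-C\preceq\Q^\ell(C'-C).
\end{equation}
Taking $C'=C^*$ and $\ell\to\infty$ yields $C^*\preceq C$, so $C=C^*$.
\end{proof}

We next show that the iteration reaches $C^*$. Call $C^{(0)}\in\K$ \emph{admissible} if $\ran C^{(0)}\supseteq\ran C^*$. Every p.d.\ initial value is admissible, and so is $U$.

\begin{theorem}\label{conv}
Let the priors $\Lambda_i\succeq0$ and the matrices $A_{n,i}$ be arbitrary.
\begin{enumerate}
\item[(a)] For every admissible $C^{(0)}$, the sequence $C^{(\ell)}$ converges to $C^*$. If $C^*$ is proper, the convergence is geometric.
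\item[(b)] The sequence converges to a proper limit for every $C^{(0)}\in\K$ if and only if $\F^\nu(0)$ is proper. In that case the limit is always $C^*$ and the convergence is geometric.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $t_0\in(0,1]$ with $C^{(0)}\succeq t_0C^*$. Let $\tau=\tau(C^*)$ and $t_{\ell+1}=t_\ell(1+\tau)/(t_\ell+\tau)$. By \eqref{rayineq} and induction,
\begin{equation}\label{lower}
C^{(\ell)}\succeq t_\ell C^*,\qquad \frac1{t_\ell}-1=\Big(\frac{\tau}{1+\tau}\Big)^\ell\Big(\frac1{t_0}-1\Big).
\end{equation}
Also $C^{(\ell)}\preceq\F^{\ell-1}(U)\to C^*$. This proves convergence. If $C^*$ is proper, then \eqref{tangent} and \eqref{lower} bound $C^{(\ell)}-C^*$ on both sides by geometrically decaying matrices.

(b) If $C$ and $C'$ have the same range, then $t^{-1}C\preceq C'\preceq tC$ for some $t\ge1$. By P 1.1 and P 1.2, $\F(C)$ and $\F(C')$ then have the same range. The sequence $\F^\ell(0)$ is nondecreasing, so its ranges grow strictly until they become constant, at the latest at $\ell=\nu$.

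The limit $C^-$ of this bounded sequence therefore has the same range as $\F^\nu(0)$. Hence $\F^\ell(0)\succeq s_\ell C^-$ for some numbers $s_\ell\in[0,1]$ tending to $1$. It follows that
\[
s_\ell\F(C^-)\preceq\F^{\ell+1}(0)\preceq\F(C^-),
\]
so $C^-$ is a fixed point. Properness depends only on the range, so $C^-$ is proper exactly when $\F^\nu(0)$ is. This proves necessity. If $C^-$ is proper, then $C^-=C^*$ by Theorem \ref{fixed}. For any initial value, $C^{(\nu)}\succeq\F^\nu(0)$ is then admissible, and (a) applies.
\end{proof}

Under p.d.\ priors every $C$ is proper, so Theorem \ref{conv} contains the geometric convergence statements of \cite{Du,Cheng}. The following example shows what can happen without priors.

\begin{example}\label{cycle}
Take scalar variables on a cycle, flat priors, and observations $ax_i-x_{i+1}+z_i$. Each message is computed from the preceding one, by $J\mapsto a^2J/(1+J)$ in one direction and by $J\mapsto J/(a^2+J)$ in the other. For $a=2$, the blocks of $C^*$ equal $3$ in the first direction and $0$ in the second. Thus $C^*$ is proper but singular, and $0$ is another fixed point. A nonconstant pattern of $0$'s and $3$'s in the first direction rotates forever. So the hypothesis on $C^{(0)}$ in (a) cannot be dropped.
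\end{example}

We now turn to explicit rates. As in \cite{Du}, we use the part metric.

\begin{definition}
For p.s.d.\ matrices $C,C'$, the part (Thompson) metric is
\[
\dd(C,C')=\inf\{\log\alpha:\ \alpha\ge1,\ \alpha^{-1}C\preceq C'\preceq\alpha C\}.
\]
We use the conventions $\inf\emptyset=\infty$ and $\tanh\infty=1$.
\end{definition}

\begin{theorem}\label{rate}
Suppose that $U\preceq\kappa L$ for some $\kappa\ge1$, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then, for all $C,C'\in\K$,
\begin{equation}\label{contract}
\tanh\frac{\dd(\F(C),\F(C'))}4\le q\tanh\frac{\dd(C,C')}4 .
\end{equation}
Consequently, for every $C^{(0)}\in\K$ and $\ell\ge1$,
\begin{equation}\label{global}
\dd(C^{(\ell)},C^*)\le2\log\frac{1+q^\ell}{1-q^\ell}.
\end{equation}
The factor $q$ is optimal. For every $\kappa>1$ there is a model with $U=\kappa L$, satisfying the hypotheses of \cite{Du}, in which equality in \eqref{contract} is attained at every finite distance. In that model, $C^{(0)}=0$ gives exactly half of the bound \eqref{global} for every $\ell$.
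\end{theorem}
\begin{proof}
P 1.3 gives $\dd(\F(C),\F(C'))\le\log\kappa$, and $\tanh(\frac14\log\kappa)=q$. This proves \eqref{contract} when $\dd(C,C')=\infty$.

Otherwise let $\alpha=\exp\dd(C,C')$, and take $\varphi$ as in Lemma \ref{ray}. Since $\varphi(0)=x^TL_ex$, we have $\sum_kw_k\le(\kappa-1)\varphi(0)$. Hence $\varphi$ is a nonnegative combination of the constant $1$ and the functions
\[
\psi_k(t)=1+(\kappa-1)\frac t{t+\tau_k}=\frac{\tau_k+\kappa t}{\tau_k+t}.
\]
Put $\sigma=\tau_k+\kappa\alpha/\tau_k$. As $\sigma\ge2\sqrt{\kappa\alpha}$ and $1+\kappa\alpha\ge\kappa+\alpha$,
\[
\frac{\psi_k(\alpha)}{\psi_k(1)}=\frac{\sigma+1+\kappa\alpha}{\sigma+\kappa+\alpha}\le\Big(\frac{1+\sqrt{\kappa\alpha}}{\sqrt\kappa+\sqrt\alpha}\Big)^2=:\beta ,
\]
and $\beta\ge1$. Thus $\varphi(\alpha)\le\beta\varphi(1)$ for every edge and every $x$. So $\F(C')\preceq\F(\alpha C)\preceq\beta\F(C)$, and the same holds with $C$ and $C'$ exchanged. Inequality \eqref{contract} now follows from
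\[
\frac{\sqrt\beta-1}{\sqrt\beta+1}=q\,\frac{\sqrt\alpha-1}{\sqrt\alpha+1}.
\]
Iterating it with $C'=C^*$ gives \eqref{global}.

For optimality, take a ring of at least three nodes with scalar variables, $\Lambda_i=1$, and
\[
y_n=\big(a(x_{n-1}+x_n+x_{n+1}),\ x_{n-1},\ x_n,\ x_{n+1}\big)^T+z_n .
\]
Put $c=1+a^2$ and $s=\sqrt{1+2a^2}$. If $C=JI$, then every $X_e$ equals $1+2J$, and \eqref{F} gives $\F(C)=f(J)I$ with
\[
f(J)=1+\frac{a^2(1+J)}{1+J+a^2}=\frac{s^2+cJ}{c+J}.
\]
Hence $C^*=sI$ and $U=\kappa L$ with $\kappa=c^2/s^2$, which takes every value in $(1,\infty)$ as $a$ varies. Moreover,
\[
\frac{f(J)-s}{f(J)+s}=q\,\frac{J-s}{J+s}.
\]
This gives equality in \eqref{contract} for $C=(s/t)I$ and $C'=stI$, $t\ge1$. It also gives $f^\ell(0)=s(1-q^\ell)/(1+q^\ell)$.
\end{proof}

Since $q\le e^{-2/\sqrt\kappa}$, all messages are within distance $\epsilon$ of their limits once $\ell\ge\frac12\sqrt\kappa\log\coth(\epsilon/4)$. The same then holds for the $\Pi_i$ and, when they exist, the $P_i$. The condition $U\preceq\kappa L$ is checked at each factor separately, before the iteration starts.

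The ring shows that order $\sqrt\kappa$ iterations can be necessary for a given relative error. Far fewer suffice if the error is compared with the priors and averaged over the network. To prove this, we enclose the iterates between fixed points of scaled updates.

\begin{lemma}\label{scaled}
Let the priors be p.d. For each $\mu>0$, the equation $C=\mu\F(C)$ has a unique solution $C_\mu\in\K$. It is nondecreasing in $\mu$ and in the priors. For $\mu\ge1$,
\[
D(C_\mu)\le\mu D(C^*),\qquad E(C_\mu)\ge E(C^*)/\mu,\qquad D(C_{1/\mu})\ge D(C^*)/\mu .
\]
\end{lemma}
\begin{proof}
The iterates of $\mu\F$ starting from $\mu U$ decrease to a solution, and this construction is monotone in $\mu$ and in the priors. The map $\mu\F$ also satisfies \eqref{contract}, which gives uniqueness.

Lemma \ref{balance} applies on all of $\K$, and it gives $D(C^*)=E(C^*)$. For $\mu\ge1$ we have $\omega(X,\mu J)\le\mu\,\omega(X,J)$. Since $D$ is nondecreasing and $E$ is nonincreasing,
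\[
E(C^*)=D(C^*)\le D(C_\mu)\le\mu E(C_\mu)\le\mu E(C^*)=\mu D(C^*).
\]
Likewise $\omega(X,J/\mu)\ge\omega(X,J)/\mu$ gives $D(C_{1/\mu})\ge E(C_{1/\mu})/\mu\ge D(C^*)/\mu$.
\end{proof}

With $\|\cdot\|_1$ denoting the trace norm, define the average error
\[
\varepsilon_\ell=\frac1N\sum_i\Big\|\Lambda_i^{1/2}\big(P_i(C^{(\ell)})-P_i(C^*)\big)\Lambda_i^{1/2}\Big\|_1 .
\]

\begin{theorem}\label{average}
Let the priors be p.d., and let $U\preceq\kappa L$ with $\kappa\ge1$. For every $C^{(0)}\in\K$ and $\ell\ge1$,
\[
\varepsilon_\ell\le1-\kappa^{-2/\ell}\le\frac{2\log\kappa}{\ell}.
\]
If $C^{(0)}\preceq C^*$ or $C^{(0)}\succeq C^*$, as for the initial values $0$ and $U$, then $\varepsilon_\ell\le1-\kappa^{-1/\ell}$.

The last bound is asymptotically exact. Given $\mu>1$ and $\eta>0$, for every large $\ell$ there is a model with $\kappa=\mu^\ell$ in which $C^{(0)}=U$ gives $\varepsilon_\ell\ge1-\kappa^{-1/\ell}-\eta$.
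\end{theorem}
\begin{proof}
Put $\mu=\kappa^{1/\ell}$. By P 1.3, $\kappa^{-1}\F(C_{1/\mu})\preceq C^{(1)}\preceq\kappa\F(C_\mu)$. This is the case $k=1$ of
\[
\mu^{k-\ell}C_{1/\mu}\preceq C^{(k)}\preceq\mu^{\ell-k}C_\mu,\qquad1\le k\le\ell ,
\]
and the other cases follow by induction from P 1.1 and P 1.2. Thus $C^{(\ell)}$ and $C^*$ both lie between $C_{1/\mu}$ and $C_\mu$.

The $i$th matrix in the definition of $\varepsilon_\ell$ therefore lies between $-T_i$ and $T_i$, where $T_i=\Lambda_i^{1/2}(P_i(C_{1/\mu})-P_i(C_\mu))\Lambda_i^{1/2}$. Evaluating these inequalities on its eigenvectors shows that its trace norm is at most $\tr T_i$. By Lemma \ref{scaled},
\[
N\varepsilon_\ell\le D(C_\mu)-D(C_{1/\mu})\le(1-\mu^{-2})D(C_\mu)\le(1-\mu^{-2})N .
\]
If $C^{(0)}$ lies on one side of $C^*$, so does $C^{(\ell)}$. One of the two enclosing matrices can then be replaced by $C^*$, and $\mu^{-2}$ becomes $\mu^{-1}$.

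For the last claim, choose integers $k>m\ge1$ with
\[
r:=k/m<\mu,\qquad (m+1)/(k+1)<1/\mu+\eta/2 .
\]
Take $k+1$ scalar variables with $\Lambda_i=1$, and $m+1$ scalar observations $y_n=a\sum_ix_i+z_n$, where $1+ka^2=\kappa=\mu^\ell$. Then $U=\kappa L$. Starting from $U$, all messages at time $t$ have a common value $J_t$. We have $J_0=a^2$ and
\[
\frac1{J_{t+1}}=\frac1{a^2}+\frac k{1+mJ_t}\le\frac1{a^2}+\frac r{J_t}.
\]
Therefore
\[
P_i(C^{(\ell)})\le\frac1{mJ_\ell}\le\frac{r^{\ell+2}}{(r-1)(\mu^\ell-1)},
\]
which is less than $\eta/2$ for large $\ell$. By symmetry and Lemma \ref{balance}, $(k+1)(1-P_i(C^*))=E(C^*)\le m+1$. Hence $P_i(C^*)>1-1/\mu-\eta/2$.
\end{proof}

It remains to treat limits that are not proper, where geometric convergence can fail. The inequalities of Lemma \ref{scaled} contain no constants depending on the priors, so we can use them with a prior that tends to zero.

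\begin{theorem}\label{flat}
Let the priors $\Lambda_i\succeq0$ and the matrices $A_{n,i}$ be arbitrary. There is $\gamma>0$, depending only on the model, such that for every admissible $C^{(0)}$,
\[
\max_n\|S_n(C^{(\ell)})-S_n(C^*)\|=O(1/\ell),\qquad\|C^{(\ell)}-C^*\|=O(\ell^{-\gamma}).
\]
The order $1/\ell$ cannot be improved.
\end{theorem}
\begin{proof}
We use two standard facts \cite{BCR,DM}. First, a set defined by a first-order formula in polynomial inequalities is semialgebraic. Second, a semialgebraic function of $\lambda\in(0,1]$ is monotone near $0$, and is there either identically zero or asymptotic to $c\lambda^a$ for some $c\ne0$ and rational $a$. We may assume $U\ne0$.

\emph{Step 1: a curve ending at $C^*$.} A subscript $\delta>0$ will refer to the model with priors $\Lambda_i+\delta I$. Let $C_{\mu,\delta}$ be the solution of $C=\mu\F_\delta(C)$. By \eqref{Fpd} and uniqueness, it is a semialgebraic function of $(\mu,\delta)$. For $\mu\ge1$ we have $C_{\mu,\delta}\succeq\lim_\ell\F_\delta^\ell(U)\succeq C^*$. As $\mu\downarrow1$ and $\delta\downarrow0$, the matrix $C_{\mu,\delta}$ decreases to a fixed point of $\F$, by P 1.1. That fixed point must be $C^*$.

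By P 1.1 again, the semialgebraic function $g(\delta)=E(C^*)-E_\delta(C_{1,\delta})$ tends to $0$ with $\delta$. Choose an integer $p\ge1$ with $g(\lambda^p)=O(\lambda)$, and put
\[
Z(\lambda)=C_{1+\lambda,\lambda^p},\qquad0<\lambda\le1 .
\]
This curve is semialgebraic and nondecreasing, and it tends to $C^*$ as $\lambda\downarrow0$. So $\|Z(\lambda)-C^*\|=O(\lambda^\gamma)$ for some $\gamma>0$. With $\delta=\lambda^p$, P 1.1 and Lemma \ref{scaled} give
\[
E(Z(\lambda))\ge E_\delta(Z(\lambda))\ge\frac{E_\delta(C_{1,\delta})}{1+\lambda}=E(C^*)-O(\lambda).
\]
The matrices $S_n(C^*)-S_n(Z(\lambda))$ are p.s.d., and we have just bounded the sum of their traces. Hence
\begin{equation}\label{Serr}
\|S_n(C^*)-S_n(Z(\lambda))\|=O(\lambda).
\end{equation}
Also, since $\F\preceq\F_\delta$,
\begin{equation}\label{super}
\F(Z(\lambda))\preceq Z(\lambda)/(1+\lambda).
\end{equation}

\emph{Step 2: the curve varies slowly.} By P 1.3 for $\F_\delta$, the matrix $Z(\lambda)$ has the same range as $U$. Let $v(\lambda)>0$ be its determinant on that range. Choose an integer $b\ge1$ such that $v(\lambda)/\lambda^b\to\infty$ as $\lambda\downarrow0$. This ratio is semialgebraic, so it is nonincreasing on some interval $(0,\bar\lambda]$ with $\bar\lambda\le1$.

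Let $\lambda'\le\lambda\le\bar\lambda$. On the range of $U$, all eigenvalues of $Z(\lambda')^{-1}Z(\lambda)$ are at least $1$. Each is therefore at most their product $v(\lambda)/v(\lambda')$, and so
\begin{equation}\label{slow}
Z(\lambda)\preceq(\lambda/\lambda')^bZ(\lambda').
\end{equation}

\emph{Step 3: the iterates stay below the curve.} Put $\lambda_m=2b/m$ and fix $m_0$ with $\lambda_{m_0}\le\bar\lambda$. For $m\ge m_0$ we have $(1+1/m)^b\le e^{b/m}\le1+\lambda_m$. By \eqref{super} and \eqref{slow},
\[
\F(Z(\lambda_m))\preceq Z(\lambda_{m+1}).
\]
Choose an integer $j\ge0$ with $U\preceq(1+\lambda_{m_0})^jZ(\lambda_{m_0})$. Since $C^{(1)}\preceq U$, applying P 1.2 and \eqref{super} $j$ times gives $C^{(1+j)}\preceq Z(\lambda_{m_0})$. Together with \eqref{lower}, this yields
\[
t_\ell C^*\preceq C^{(\ell)}\preceq Z(\lambda_m),\qquad m=m_0+\ell-1-j,\quad\ell>j .
\]
Here $\lambda_m=O(1/\ell)$ and $1-t_\ell$ decays geometrically, which proves the bound on $C^{(\ell)}-C^*$. By P 1.1 and P 1.2,
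\[
S_n(Z(\lambda_m))\preceq S_n(C^{(\ell)})\preceq S_n(C^*)+(1-t_\ell)I ,
\]
and \eqref{Serr} proves the bound on $S_n$.

For sharpness, take $a=1$ and $C^{(0)}=I$ in Example \ref{cycle}. Then $C^{(\ell)}=I/(\ell+1)$, $C^*=0$, and $S_n(C^*)-S_n(C^{(\ell)})=1/(2\ell+3)$.
\end{proof}

The bounds of Theorems \ref{rate} and \ref{average} depend only on $\kappa$ and $\ell$. In contrast, the constants in Theorem \ref{flat} depend on the model and on the initial value, and we have not determined the best exponent $\gamma$ for the messages themselves.

\section{Conclusion}
The information matrices of Gaussian BP converge from every p.d.\ initial value in every linear Gaussian model with nonsingular noise, with no condition on the priors, the ranks or the graph. Convergence is geometric whenever the limiting beliefs are proper, and the covariances of the measured signals always converge at rate $O(1/\ell)$. With p.d.\ priors, the worst-case number of iterations grows like $\sqrt\kappa$ for a given relative error and like $\log\kappa$ for a given average error. These results concern only the information matrices; convergence of the means requires a separate condition \cite{DuJ}.

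\begin{thebibliography}{99}
\bibitem{Du} J. Du, S. Ma, Y.-C. Wu, S. Kar and J. M. F. Moura, ``Convergence analysis of the information matrix in Gaussian belief propagation,'' \emph{Proc. ICASSP}, 2017; arXiv:1704.03969.
\bibitem{DuJ} J. Du, S. Ma, Y.-C. Wu, S. Kar and J. M. F. Moura, ``Convergence analysis of distributed inference with vector-valued Gaussian belief propagation,'' \emph{J. Mach. Learn. Res.}, 18(172), 2018.
\bibitem{WF} Y. Weiss and W. T. Freeman, ``Correctness of belief propagation in Gaussian graphical models of arbitrary topology,'' \emph{Neural Comput.}, 13, 2001.
\bibitem{MJW} D. M. Malioutov, J. K. Johnson and A. S. Willsky, ``Walk-sums and belief propagation in Gaussian graphical models,'' \emph{J. Mach. Learn. Res.}, 7, 2006.
\bibitem{MVR} C. C. Moallemi and B. Van Roy, ``Convergence of min-sum message passing for quadratic optimization,'' \emph{IEEE Trans. Inf. Theory}, 55, 2009.
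\bibitem{SW} Q. Su and Y.-C. Wu, ``Convergence analysis of the variance in Gaussian belief propagation,'' \emph{IEEE Trans. Signal Process.}, 62, 2014.
\bibitem{Mal} D. M. Malioutov, \emph{Approximate Inference in Gaussian Graphical Models}, Ph.D. thesis, MIT, 2008.
\bibitem{Wat} Y. Watanabe, ``Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points,'' arXiv:2611.29381, 2026.
\bibitem{Cheng} Y. Cheng, T. Yates, I. Alzugaray, D. Akarca, P. A. M. Mediano and A. J. Davison, ``Hierarchy-GBP: accelerating factor graph inference via abstraction and recovery,'' arXiv:2610.06978, 2026.
\bibitem{Mar} D. Marelli, T. Sui, M. Fu and X. Sun, ``Convergence and accuracy analysis for a distributed static state estimator based on Gaussian belief propagation,'' arXiv:2004.01969, 2020.
\bibitem{Bir} G. Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, 85, 1957.
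\bibitem{LL} J. Lawson and Y. Lim, ``A Birkhoff contraction formula with applications to Riccati equations,'' \emph{SIAM J. Control Optim.}, 46, 2007.
\bibitem{CF} S. N. Cohen and E. Fausti, ``Hyperbolic contractivity and the Hilbert metric on probability measures,'' arXiv:2309.02413, 2023.
\bibitem{BGKNT} M. Bayati, D. Gamarnik, D. Katz, C. Nair and P. Tetali, ``Simple deterministic approximation algorithms for counting matchings,'' \emph{Proc. STOC}, 2007.
\bibitem{LLM} M. Leconte, M. Lelarge and L. Massouli\'e, ``Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing,'' arXiv:1207.1659, 2012.
\bibitem{Wang} G. Wang, ``Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis,'' arXiv:2606.28973, 2026.
\bibitem{BP} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
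\bibitem{DM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, 84, 1996.
\end{thebibliography}
\end{document}
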